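\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ex}{\mathrm{e}}
\newenvironment{pf}[1][Proof]{\par\smallskip{\em #1:}\ }{\hfill$\Box$\par\medskip}

\title{A Short Proof that Linear Polygon Shortening Preserves Star Formations and Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n\geq 3$ robots in the plane are numbered cyclically, and that the velocity of each is the vector from its position to the midpoint of its two neighbors. Smith, Broucke, and Francis proved that robots which start in a star formation about their centroid stay in one, and that a convex polygon of robots stays convex. We give a short, self-contained proof. In a star formation, the area spanned by the centroid and two consecutive robots cannot decay faster than $\ex^{-3t}$, so no degenerate configuration has to be examined. Convexity follows by applying the same result to the sides of the polygon.
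\end{abstract}

\section{Introduction}
This paper concerns the shape of a group of mobile robots on its way to a \emph{rendezvous}. The robots are points $z_1,\ldots,z_n$ of the complex plane, $n\geq3$, and they obey the \emph{linear polygon shortening} law
\begin{equation}
\label{eq:flow}
\dot z_i=\tfrac12(z_{i-1}+z_{i+1})-z_i ,
\end{equation}
with all indices read modulo $n$. The polygon that they form contracts to its centroid, and its limiting shape is described in \cite{chow}, and for discrete time in \cite{bruckstein}. Smith, Broucke, and Francis \cite{sbf} studied what happens along the way. Their central theorem says that a \emph{star formation}, in which the robots go once around their centroid in the order of their numbering, persists for all time. In particular, such robots never collide. They also showed that convexity is preserved, as it is for smooth curves under Euclidean curve shortening \cite{gage_hamilton}.

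The proof in \cite{sbf} builds on the analysis of cyclic pursuit by Lin, Broucke, and Francis \cite{lin}. Let $F_i$ be twice the signed area of the triangle formed by the centroid, $z_i$, and $z_{i+1}$. One writes $\dot F_i=-2F_i+G_i$ and considers the first time at which some $F_i$ vanishes. Since $G_i$ can have either sign in a star formation, four kinds of degeneration are excluded separately. The hardest, a robot arriving at the centroid, calls for a limiting direction of arrival and further subcases. Convexity takes a second argument with four cases.

Two later lines of work bear on convexity. For a nonlinear polygon flow whose sides do not vanish, Jiang, Su, and Zhang \cite[Sec.~3.1]{jiang} compute the derivative of the area spanned by three consecutive vertices in terms of neighboring triangles, and then argue by cases at the first degenerate time. In the theory of total positivity, Ben-Avraham et al.\ \cite[Thm.~5, Cor.~1]{benavraham}, extending Schwarz \cite{schwarz}, show for a class of systems containing \eqref{eq:flow} that the odd-order minors of the transition matrix are positive for $t>0$. Preservation of convexity can be deduced from this by the Cauchy--Binet formula and the description of convex polygons by $3\times3$ determinants, for which see Grussler \cite[Thm.~1]{grussler}.

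In this paper we keep the functions $F_i$ and the first-time argument of \cite{lin,sbf}, but change the constant $2$ to $3$. Unlike $G_i$, the quantity $F_i+G_i$ is nonnegative in \emph{every} star formation. The reason is that a sequence which sums to zero, and whose positive terms precede its negative ones, has nonnegative partial sums. Hence $\dot F_i\geq-3F_i$, and $F_i$ cannot reach zero. Neither degenerate configurations nor total positivity enter the proof.

Our contributions are these: 1) a short proof of the star formation theorem, with the additional bound $F_i(t)\geq\ex^{-3t}F_i(0)$, and 2) a derivation of the convexity theorem from it, including the fact that a convex polygon becomes strictly convex at once. For completeness we also recover the perimeter theorem of \cite{sbf} by a standard averaging argument. No result of the papers cited above is used in the proofs.

\section{Polygons and the shortening law}
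We first fix the notation and record two properties of \eqref{eq:flow}.

\subsection{Polygons and signed areas}
We use the terminology of \cite{sbf}. Distinct points $z_1,\ldots,z_n$, joined in cyclic order by segments, form an \emph{$n$-gon}. It is \emph{simple} if it does not intersect itself, and then its internal angles $\beta_i$ add up to $(n-2)\pi$. A simple $n$-gon is \emph{convex} if every $\beta_i$ lies in $(0,\pi]$, and \emph{strictly convex} if every $\beta_i$ lies in $(0,\pi)$.

For $u,v\in\C$ put
\[
[u,v]:=\Im\{\bar u v\}.
\]
This bracket is real-bilinear and antisymmetric. For nonzero $u$ and $v$ it equals $|u||v|\sin\phi$, where $\phi$ is the counterclockwise angle from $u$ to $v$.

\subsection{Centroid and side vectors}
Summing \eqref{eq:flow} over $i$ shows that the centroid $\tilde z:=\frac1n\sum_i z_i$ does not move. Subtracting consecutive equations shows that the \emph{side vectors}
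\[
w_i:=z_{i+1}-z_i
\]
form another solution of \eqref{eq:flow}, and their centroid is $0$. Complex conjugation also takes solutions to solutions, so each statement below about counterclockwise arrangements implies the clockwise one.

\section{Star formations persist}
\label{sec:star}
Write $r_i:=|z_i-\tilde z|$. When $r_i,r_{i+1}>0$, let $\alpha_i\in[0,2\pi)$ be the counterclockwise angle from $z_i-\tilde z$ to $z_{i+1}-\tilde z$. Set
\[
F_i:=[z_i-\tilde z,\;z_{i+1}-\tilde z],
\]
so that $F_i>0$ exactly when $r_i,r_{i+1}>0$ and $0<\alpha_i<\pi$.

\begin{defn}[Lin et al.\ \cite{lin}]
The points $z_1,\ldots,z_n$ form a \emph{counterclockwise star formation} when all the $r_i$ and $\alpha_i$ are positive and $\alpha_1+\cdots+\alpha_n=2\pi$.
\end{defn}

Such points lie on different rays from the centroid, and so are distinct. Here is the main theorem. Its first assertion is the theorem of \cite[Sec.~III]{sbf}.

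\begin{theorem}
\label{thm:star}
Let $n\geq3$. A solution of \eqref{eq:flow} that is in a counterclockwise star formation at $t=0$ is in one at every $t\geq0$. Moreover, $F_i(t)\geq\ex^{-3t}F_i(0)>0$ for all $i$ and all $t\geq0$.
\end{theorem}

The proof needs one lemma, about the sums
\[
S_{i,k}:=[z_i,\;z_{i+1}+\cdots+z_{i+k}],\qquad 0\leq k\leq n-1 .
\]

\begin{lemma}
\label{lem:sums}
In a counterclockwise star formation with centroid $0$, we have $S_{i,0}=S_{i,n-1}=0$, and $S_{i,k}>0$ for $1\leq k\leq n-2$.
\end{lemma}
\begin{pf}
The sum in $S_{i,0}$ is empty, and $S_{i,n-1}=[z_i,-z_i]=0$. The numbers $S_{i,k}$ are the partial sums of
\[
c_l:=[z_i,z_{i+l}]=r_ir_{i+l}\sin\phi_l,\qquad \phi_l:=\alpha_i+\cdots+\alpha_{i+l-1},
\]
where $0<\phi_1<\cdots<\phi_{n-1}<2\pi$. Let $1\leq k\leq n-2$. If $\phi_k<\pi$, then $c_1,\ldots,c_k$ are positive, and so is $S_{i,k}$. Otherwise $c_{k+1},\ldots,c_{n-1}$ are negative, and $S_{i,k}=-(c_{k+1}+\cdots+c_{n-1})>0$.
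\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:star}]
Place the origin at the centroid. By Lemma~\ref{lem:sums}, each $F_i=S_{i,1}$ is positive at $t=0$. Let $[0,T)$, $0<T\leq\infty$, be the largest interval on which they all stay positive. On this interval $r_i>0$, and the $\alpha_i$ lie in $(0,\pi)$ and vary continuously. Their sum is always a multiple of $2\pi$, so it remains $2\pi$. Thus the points are in a star formation on $[0,T)$.

From \eqref{eq:flow},
\[
\dot F_i=[\dot z_i,z_{i+1}]+[z_i,\dot z_{i+1}]
=-2F_i+\tfrac12[z_i,z_{i+2}]+\tfrac12[z_{i-1},z_{i+1}].
\]
Adding $3F_i$ gives
\begin{equation}
\label{eq:key}
\dot F_i+3F_i=\tfrac12[z_i,\,z_{i+1}+z_{i+2}]+\tfrac12[z_{i-1}+z_i,\,z_{i+1}]
=\tfrac12S_{i,2}+\tfrac12S_{i+1,n-3},
\end{equation}
where the last step uses $z_{i-1}+z_i=-z_{i+1}-(z_{i+2}+\cdots+z_{i+n-2})$. By Lemma~\ref{lem:sums} the right-hand side is nonnegative on $[0,T)$, so $F_i(t)\geq\ex^{-3t}F_i(0)$ there. If $T$ were finite, every $F_i$ would therefore be positive at $T$ and slightly beyond, contrary to the choice of $T$. Hence $T=\infty$.
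\end{pf}

For $n=3$ the right-hand side of \eqref{eq:key} is zero, and the bound is attained.

\section{Convexity persists}
\label{sec:convex}
It is classical that a polygon is convex when its side vectors turn monotonically through one revolution (compare \cite[Thm.~1]{grussler}). We prove the version that we need, which identifies strict convexity with a star formation of the sides.

\begin{lemma}
\label{lem:sides}
The points $z_1,\ldots,z_n$ are the vertices of a strictly convex $n$-gon, in counterclockwise order, if and only if $w_1,\ldots,w_n$ are in a counterclockwise star formation.
\end{lemma}
\begin{pf}
In such an $n$-gon the $w_i$ are nonzero, and the angle from $w_i$ to $w_{i+1}$ is $\pi-\beta_{i+1}>0$. These angles add up to $n\pi-(n-2)\pi=2\pi$, so the $w_i$ are in a star formation about their centroid $0$.

Conversely, Lemma~\ref{lem:sums} applied to the $w_i$ gives
\[
[w_i,\;z_{i+k+1}-z_{i+1}]=[w_i,\;w_{i+1}+\cdots+w_{i+k}]>0,\qquad 1\leq k\leq n-2 .
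\]
So $z_i\neq z_{i+1}$, and the other $n-2$ vertices lie strictly to the left of the directed line from $z_i$ to $z_{i+1}$. Consequently the vertices are distinct, nonadjacent sides are disjoint, and adjacent sides share only their common vertex. The $n$-gon is therefore simple. It lies to the left of each side and turns strictly left at each vertex, so it is numbered counterclockwise and $0<\beta_i<\pi$ for all $i$.
\end{pf}

The theorem of \cite[Sec.~IV]{sbf} is now immediate.

\begin{theorem}
\label{thm:convex}
Under \eqref{eq:flow}, an $n$-gon that is strictly convex at $t=0$ is strictly convex at every $t\geq0$.
\end{theorem}
\begin{pf}
We may assume that the numbering is counterclockwise. The side vectors solve \eqref{eq:flow}, and by Lemma~\ref{lem:sides} they start in a star formation. They stay in one by Theorem~\ref{thm:star}, and Lemma~\ref{lem:sides} gives the conclusion.
\end{pf}

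As in \cite{sbf}, straight angles may be allowed initially.

\begin{corollary}
\label{cor:convex}
Under \eqref{eq:flow}, an $n$-gon that is convex at $t=0$ is strictly convex at every $t>0$.
\end{corollary}
\begin{pf}
Take the numbering counterclockwise, and form $F_i$ and $S_{i,k}$ from the side vectors. The initial $n$-gon is a limit of strictly convex ones: bend each maximal straight run of sides slightly outward, placing its vertices on a circular arc with the same endpoints. By Theorem~\ref{thm:star}, Lemmas~\ref{lem:sums} and~\ref{lem:sides}, and continuous dependence on initial data, $S_{i,k}(t)\geq0$ for all $t\geq0$. Identity \eqref{eq:key} holds for every solution with centroid $0$, so $\ex^{3t}F_i$ is nonnegative and nondecreasing.

At $t=0$ the angles from $w_i$ to $w_{i+1}$ lie in $[0,\pi)$ and add up to $2\pi$. Hence on some interval $[0,\delta]$, $\delta>0$, the $w_i$ are nonzero, and these angles, measured in $(-\pi,\pi)$, are continuous and add up to $2\pi$.

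Suppose that $F_i(\tau)=0$ for some $i$ and some $\tau\in(0,\delta]$. Then $F_i$ vanishes on $[0,\tau]$, and by \eqref{eq:key} so does $S_{i,2}$. On that interval $w_{i+1}$ and $w_{i+2}$ are thus real multiples of $w_i$, and so $F_{i+1}$ vanishes too. Going around the polygon, we find that all the sides are parallel at $t=0$, which is impossible. Therefore all the angles are positive on $(0,\delta]$, and the side vectors are in a star formation there. Lemma~\ref{lem:sides} and Theorem~\ref{thm:convex} finish the proof.
\end{pf}

For side vectors, the three quantities $F_i$, $S_{i,2}$, and $S_{i+1,n-3}$ are twice the signed areas of the triangles $z_iz_{i+1}z_{i+2}$, $z_iz_{i+1}z_{i+3}$, and $z_{i-1}z_{i+1}z_{i+2}$. Read in this way, \eqref{eq:key} is a linear counterpart of \cite[Lemma~3.2]{jiang}, and is one of the differential equations for minors that underlie \cite{schwarz,benavraham}. The simplification comes from Lemma~\ref{lem:sums}, which gives the sign of its right-hand side directly from the definition of a star formation.

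\section{The perimeter decreases}
\label{sec:perimeter}
Let $P:=\sum_i|w_i|$ be the perimeter. It is shown in \cite[Sec.~V]{sbf}, by differentiation, that $P$ decreases to zero provided that adjacent vertices stay distinct. Doeblin's contraction argument for Markov chains, applied to the side vectors, does not need this proviso.

\begin{theorem}
If the points $z_i(0)$ are not all equal, then under \eqref{eq:flow} the perimeter is strictly decreasing and tends to zero.
\end{theorem}
\begin{pf}
Let $C$ be the cyclic shift matrix and let $\tau>0$. Then $w(t+\tau)=Mw(t)$, where $M=\ex^{-\tau}\exp\big(\tfrac{\tau}{2}(C+C^{-1})\big)$. Every such $M$ is invertible, so $P$ is never zero. The exponential series shows that the columns of $M$ sum to one and that its least entry $m$ is positive. Since $\sum_kw_k=0$,
\[
P(t+\tau)=\sum_i\Big|\sum_k(M_{ik}-m)\,w_k(t)\Big|\leq(1-nm)P(t)<P(t).
\]
Iterating with $\tau$ fixed shows that $P(t)\to0$.
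\end{pf}

\section{Scope of the argument}
\label{sec:scope}
The two neighbors need not have equal weights. For constants $a,b\geq0$, the law $\dot z_i=a(z_{i+1}-z_i)+b(z_{i-1}-z_i)$ also fixes the centroid, and \eqref{eq:key} becomes
\[
\dot F_i+3(a+b)F_i=aS_{i,2}+bS_{i+1,n-3}.
\]
Theorems~\ref{thm:star} and~\ref{thm:convex} follow as before, with $\ex^{-3(a+b)t}$ in place of $\ex^{-3t}$. The choice $a=1$, $b=0$ is the cyclic pursuit of \cite{lin}.

On the other hand, it is essential that the robots go around the centroid only once. Take $n=5$, let $\omega=\ex^{2\pi j/5}$ with $j^2=-1$, and put $\lambda_k=\cos(2\pi k/5)-1$. Then
\[
z_i(t)=\ex^{\lambda_2t}\omega^{2i}+\varepsilon\,\ex^{\lambda_1t}\omega^{i}
\]
solves \eqref{eq:flow}. For small $\varepsilon>0$ it starts near a regular pentagram, with all $F_i>0$ and $\sum_i\alpha_i=4\pi$. Since $\lambda_1>\lambda_2$, the second term eventually dominates, and then $\sum_i\alpha_i=2\pi$. The angle sum cannot change while all the $F_i$ are positive, so one of them must vanish in between.

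\section{Conclusion}
The invariance of star formations under \eqref{eq:flow} comes down to the inequality $\dot F_i\geq-3F_i$, which holds throughout the set of counterclockwise star formations. Applied to the positions of robots in such a formation, it rules out collisions. Applied to the sides of a convex polygon, it preserves convexity. The argument relies on a stationary centroid, and it would be of interest to find a similar inequality for nonlinear control laws under which the centroid moves.

\begin{thebibliography}{9}

\bibitem{chow}
B.~Chow and D.~Glickenstein, ``Semidiscrete geometric flows of polygons,'' \emph{Amer. Math. Monthly}, vol.~114, no.~4, pp.~316--328, 2007.

\bibitem{bruckstein}
A.~M. Bruckstein, G.~Sapiro, and D.~Shaked, ``Evolutions of planar polygons,'' \emph{Int. J. Pattern Recognit. Artif. Intell.}, vol.~9, no.~6, pp.~991--1014, 1995.

\bibitem{sbf}
S.~L. Smith, M.~E. Broucke, and B.~A. Francis, ``Curve shortening and the rendezvous problem for mobile autonomous robots,'' arXiv:cs/0605070, 2006; also \emph{IEEE Trans. Autom. Control}, vol.~52, no.~6, 2007. Section numbers refer to the arXiv version.

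\bibitem{gage_hamilton}
M.~Gage and R.~S. Hamilton, ``The heat equation shrinking convex plane curves,'' \emph{J. Differential Geom.}, vol.~23, no.~1, pp.~69--96, 1986.

\bibitem{lin}
Z.~Lin, M.~Broucke, and B.~Francis, ``Local control strategies for groups of mobile autonomous agents,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~4, pp.~622--629, 2004.

\bibitem{jiang}
W.~Jiang, C.~Su, and G.~Zhang, ``A convexity-preserving and perimeter-decreasing parametric finite element method for the area-preserving curve shortening flow,'' arXiv:2208.01324, 2022.

\bibitem{benavraham}
T.~Ben-Avraham, G.~Sharon, Y.~Zarai, and M.~Margaliot, ``Dynamical systems with a cyclic sign variation diminishing property,'' arXiv:1807.02779, 2018.

\bibitem{schwarz}
B.~Schwarz, ``Totally positive differential systems,'' \emph{Pacific J. Math.}, vol.~32, no.~1, pp.~203--229, 1970.

\bibitem{grussler}
C.~Grussler, ``On discrete-time periodic monotonicity preserving systems,'' arXiv:2503.23520, version of February 2026.

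\end{thebibliography}

\end{document}
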